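# Minimax Rates for Approximating Persistent Homology in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The persistence diagram of a large dataset can be approximated by averaging the diagrams of subsamples of size $n$. Cao and Monod bounded the transport error $\mathrm{OT}_p^p$ of this average under the $(a,b)$-standard assumption. We ask how much better any method can do with $n$ points in $\mathbb R^m$.

Put $\theta=(p-\min(b,m))/b$. The average has worst-case error at least of order $n^{-\theta}$, however many subsamples it uses. We prove that no estimator beats $(n\log n)^{-\theta}$ and, when $m\ge3$, that none beats $n^{-\theta}/\log n$. We then construct estimators that reach these limits by accounting for features that the sample does not resolve.

In degree zero the first bound is attained for $\theta<1$, and the second is attained up to $\log\log n$ factors for $\theta\ge1$. When $b\ge m$, the first bound is attained in every degree for $m<p\le m+1/5$, and averaging is suboptimal by a power of $\log n$ for every $p>m$.

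**Keywords:** minimax rates; multiple subsampling; persistence measures; unseen species.

## 1 Introduction

When a dataset is too large for persistent homology to be computed, one can draw $B$ subsamples of size $n$ and average their diagrams as measures. Cao and Monod (2022) analyze this procedure when every ball of radius $r$ centered on the support has mass at least $\min(1,ar^b)$. For Čech diagrams of compact subsets of $\mathbb R^m$, their bias bound is $(\log n/n)^{(p-k)/b}$ for any $m<k<p$. For Vietoris–Rips (VR) diagrams of a finite cloud and $p>b$, it is $n^{-(p/b-1)}$ plus a resolution term, with constants depending on the size of the cloud. A variance term in $B$ is added to both.

A sample of size $n$ resolves the support only down to scale $n^{-1/b}$, so such rates may appear to be final. A persistence diagram, however, records how many features there are of each size and forgets where they are. Features too small to locate can still be counted statistically. This paper measures how much that is worth.

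### 1.1 Related Work

Chazal et al. (2014) showed that the diagram of the sample is minimax in bottleneck distance up to a logarithm. Chazal et al. (2015) introduced multiple subsampling. Divol and Polonik (2019) and Arnal, Cohen-Steiner and Divol (2024) describe the total persistence and Wasserstein convergence of sample diagrams on cubes and manifolds. The minimax results of Divol and Lacombe (2021b) concern a different target, the expected diagram. We know of no earlier minimax rate for the diagram of the support at finite $p$.

The effective sample size $n\log n$ is familiar from estimating unseen species (Good and Toulmin, 1956; Valiant and Valiant, 2011; Orlitsky, Suresh and Wu, 2016). We borrow the following ideas.

- Polynomial approximation and moment matching come from Wu and Yang (2019). Our explicit priors adapt Špalek (2008).
- The comparison of one long cycle with two shorter ones comes from Klusowski and Wu (2020), who estimate the number of components of a sampled graph.
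- Truncated exploration and random priorities come from sublinear algorithms (Chazelle, Rubinfeld and Trevisan, 2005; Nguyen and Onak, 2008).

The estimation problems in these works have a single number as their target. Here the target is a diagram, whose bars must be counted and positioned at all scales at once.

### 1.2 Contributions

We prove lower bounds for multiple subsampling (Proposition 3) and for arbitrary estimators (Theorem 4). We prove upper bounds in Theorems 9 and 13. Together they give the following minimax risks.

| Degree | Range | Minimax risk |
|---|---|---|
| $0$ | $\theta<1$ | $\asymp(n\log n)^{-\theta}$ |
| $0$ | $\theta\ge1,\ m\ge3$ | $n^{-\theta}/\log n$, up to $(\log\log n)^{O(1)}$ |
| any | $b\ge m,\ m<p\le m+1/5$ | $\asymp(n\log n)^{-\theta}$ |
| any | $b\ge m,\ p>m$ | between $(n\log n)^{-\theta}$ and $n^{-\theta}(\log n)^{-c}$ |

### 1.3 Outline

Section 2 fixes the setting. Section 3 gives the constructions and results, Section 4 interprets them, and Section 5 lists what remains open. All proofs are in the supplementary materials.

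## 2 Persistence Diagrams and their Estimation

### 2.1 Diagrams and Measures

Fix $Q=[0,1]^m$, a coefficient field and a degree $0\le i<m$. For continuous $f:Q\to\mathbb R$, let $D[f]$ be the degree-$i$ diagram of its sublevel sets, with the infinite bar removed. For compact $A\subseteq Q$, let $D[A]=D[\mathrm{dist}_A]$ be its Čech diagram. In degree zero this is also the VR diagram, up to a factor of two.

We use the sup norm on the diagram plane, so a bar $x=(s,t)$ is at distance $\mathrm{pers}(x)=(t-s)/2$ from the diagonal. For persistence measures $\alpha,\alpha'$, the quantity $\mathrm{OT}_p^p(\alpha,\alpha')$ is the least value of $\int\|x-y\|^p\,d\Pi$ over transport plans $\Pi$ that may exchange mass with the diagonal. The function $\mathrm{OT}_p$ is a metric extending the Wasserstein distance between diagrams (Divol and Lacombe, 2021a). Mixing plans shows that $\mathrm{OT}_p^p$ is convex.

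We use two stability theorems.

- **(S1)** For continuous $f,g$ on $Q$, the bottleneck distance between $D[f]$ and $D[g]$ is at most $\|f-g\|_\infty$ (Cohen-Steiner et al., 2007; Chazal et al., 2016).
- **(S2)** For monotone functions $f,g$ on the cells of a finite CW complex and $p\ge1$, we have $\mathrm{OT}_p^p(D[f],D[g])\le\sum_\sigma|f(\sigma)-g(\sigma)|^p$ (Skraba and Turner, 2020, Theorem 4.7).

### 2.2 Minimax Risk

Fix $a,b>0$. Let $\mathcal P$ be the set of probability measures $\mu$ on $Q$ such that $\mu(\mathcal B(x,r))\ge\min(1,ar^b)$ for all $r>0$ and all $x$ in the support $\mathcal X$ of $\mu$. Put
$$d=\min(b,m),\qquad \theta=\frac{p-d}{b},\qquad \varepsilon=(n\log n)^{-1/b},$$
where $p\ge1$ and $p>d$. Thus $\varepsilon^{p-d}=(n\log n)^{-\theta}$. By a packing argument, $\mathcal X$ meets $O(\delta^{-d})$ cubes of a grid of mesh $\delta\le1$.

The minimax risk is
$$\mathcal R_n=\inf_{\widehat D}\sup_{\mu\in\mathcal P}\mathbb E\,\mathrm{OT}_p^p(\widehat D,D[\mathcal X]),$$
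where $\widehat D$ ranges over possibly randomized persistence measures computed from $n$ i.i.d. points. Throughout, $n$ is large. The constants $c,C$ and those in $\lesssim$ depend only on $a,b,m,p$ and fixed auxiliary exponents. We write $\mathrm{polylog}$ for $(\log n)^{O(1)}$.

## 3 Minimax Rates for Persistent Homology

### 3.1 The Rate of Multiple Subsampling

Our first lemma refines the bar count of Cohen-Steiner et al. (2010) in the case of distance functions.

**Lemma 1.** *For compact $A\subseteq Q$ and $y>0$, the diagram $D[A]$ has $O(y^{-m/2})$ bars $(s,t)$ with $t(t-s)>y$. In particular, it has $O(R^{-m})$ bars with persistence above $R$.*

**Lemma 2.** *Let $p'>m$ and $1/\delta\in\mathbb N$. For compact $A,A'\subseteq Q$,*
$$\mathrm{OT}_{p'}^{p'}(D[A],D[A'])\lesssim\delta^{p'-m}+\sum_{y\in Q\cap\delta\mathbb Z^m}|\mathrm{dist}_A(y)-\mathrm{dist}_{A'}(y)|^{p'}.$$

Let $\bar D$ be the mean persistence measure of $B$ independent samples of size $n$.

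**Proposition 3.** *Uniformly in $B\ge1$,*
$$\sup_{\mu\in\mathcal P}\mathbb E\,\mathrm{OT}_p^p(\bar D,D[\mathcal X])\gtrsim n^{-\theta}.$$
*If $b\ge m$, this risk is also $O(n^{-\theta})$, as is the risk of any empirical Fréchet $p$-mean of the $B$ diagrams.*

### 3.2 Lower Bounds for All Estimators

**Theorem 4.** *In every degree $0\le i<m$, we have $\mathcal R_n\gtrsim(n\log n)^{-\theta}$. If $m\ge3$, then*
$$\mathcal R_n\gtrsim n^{-\theta}(\log n)^{-\min(\theta,1)}.$$
*Both bounds already hold over the finitely supported measures in $\mathcal P$.*

### 3.3 Virtual Samples

Our estimators imitate a sample denser than the one observed. They use independent Poisson processes of total intensity at most $(n/2)\mu$. These can be extracted from the data except with probability $e^{-cn}$. On the exceptional event we return the empty diagram, at loss $O(1)$, and we ignore this event below.

**Lemma 5.** *For all integers $T\ge2$ and $q\ge1$, there is a function $h$ with $h(0)=1$ and $|h|\le e^{CTq}$ such that $\varphi(\lambda)=\mathbb E\,h(\mathrm{Poisson}(\lambda))$ satisfies*
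$$0\le\varphi(\lambda)\le(1+cT\lambda/q)^{-q}\qquad(\lambda\ge0).$$

Suppose we observe a Poisson process of intensity $n'\mu$. Partition $Q$ into cubes $\sigma$ of side $\delta$. A *virtual sample* with parameters $(T,q)$ is a random set $Y\subseteq\mathcal X$ generated independently in each cube. The cube $\sigma$ is empty with probability $\varphi(n'\mu(\sigma))$, and otherwise holds one point with law $\mu(\cdot\mid\sigma)$. For every Borel set $A$, multiplying the bounds of Lemma 5 gives
$$\mathbb P(\text{all cubes meeting }A\text{ are empty})\le(1+cTn'\mu(A)/q)^{-q}.\tag{1}$$

We cannot observe $Y$, but we can estimate its local statistics. A *query* reveals the content of one cube and has *cost* $Tq$.

**Lemma 6.** *Let $G$ be a known bounded function of independent virtual samples, each associated with its own independent observed Poisson process. Suppose that on every input $G$ can be evaluated by adaptive queries of total cost at most $\ell$. Then $\mathbb EG$ has an unbiased estimator $\widehat G$ with $|\widehat G|\le e^{C\ell}\sup|G|$. This estimator uses only the observations in cubes on which $G$ depends.*

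We call a cost $\ell$ *affordable* if $e^{C\ell}\le n^{d/(4b)}$.

### 3.4 Degree Zero

**Levels.** For $k\ge0$, put
$$\delta_k=2^{-k},\qquad r_k=(m+1)\delta_k,\qquad V_k=(\delta_k/\varepsilon)^b,\qquad L_k=\log V_k.$$
Let $J$ be the last $k$ with $V_k\ge V_*$, where $V_*$ is a large constant. Each level $1\le k\le J$ uses cubes of side $\delta_k$ and its own Poisson process of intensity $(n/L_k^2)\mu$. This is allowed because $\sum_kL_k^{-2}\lesssim1/\log V_*$.

- Level $k$ is *real* if $V_k\ge L_k^4\log n$. Then $Y_k^*$ consists of one observed point from each occupied cube, and $M_k=V_k^{\theta+1}$.
- Otherwise level $k$ is *virtual*. Then $Y_k^*$ is a virtual sample with $T=\lceil L_k^4\log n/V_k\rceil$ and $q=\lceil L_k\rceil$, and $M_k=V_k/L_k^7$.

The real levels precede the virtual ones. Let $Y_0$ be one further observation, counted as real, and set
$$Y_k=\{y\in Y_k^*:\mathrm{dist}(y,Y_{k-1})\le3r_k\},\qquad w_k=M_k^{1/d}\delta_k.$$

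**Terminals.** The points of $Y_j$ are the *terminals of level $j$*. Give each cube of each level an independent uniform label in $[0,1]$. Order the terminals by level, and within a level by the labels of their cubes.

Let $z$ be a terminal of level $j\ge1$, let $j<k\le J$, and let $t\in(0,w_k]$ be a multiple of $\delta_k$. Write $\mathcal C$ for the set of points reachable from $z$ by steps of length at most $t$ in $Y_k\cup\{z\}$. We call $(k,t)$ *certified* for $z$ if:

- **(C1)** no earlier terminal is within distance $t$ of $\mathcal C$;
- **(C2)** for each $l\le k$, at most $M_k$ points of $Y_l$ are within distance $t+3r_l$ of $\mathcal C$.

Let $\hat\tau(z)$ be the maximum of $0$ and the values $t-4r_k$ over certified pairs. Let $D^*$ be the diagram with bars $(0,\hat\tau(z)/2)$. Let $\mathcal G$ be the $\sigma$-field generated by the real levels and the labels.

**Bias.** Few bars need a large cluster for their certificates, and this controls the error of $D^*$.

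**Lemma 7.** $\displaystyle\mathbb E\,\mathrm{OT}_p^p(D^*,D[\mathcal X])\lesssim\varepsilon^{p-d}\Big(1+\sum_{k=1}^J\frac{V_k^\theta\log^3M_k}{M_k}\Big).$

**Variance.** Condition (C2) makes the certificates affordable.

**Lemma 8.** *There is an estimator $\widehat D$ with $\mathbb E\,\mathrm{OT}_p^p(\widehat D,\mathbb E[D^*\mid\mathcal G])=o(\varepsilon^{p-d})$, uniformly over $\mathcal P$.*

**Convergence Rate.** The two lemmas give the following bound.

**Theorem 9.** *In degree zero, for all $b>0$ and $m\ge1$,*
$$\mathcal R_n\lesssim\begin{cases}(n\log n)^{-\theta}&\text{if }\theta<1,\\ n^{-\theta}(\log n)^{-1}(\log\log n)^{4\theta+7}&\text{if }\theta\ge1.\end{cases}$$

### 3.5 All Degrees

Assume now that $b\ge m\ge2$. For $R>0$, define
$$g_R(x)=\min\{(\mathrm{pers}(x)-R)_+,R\},\qquad\rho_R(x,y)=\min\{\|x-y\|,\,g_R(x)+g_R(y)\}.$$
Since $g_R$ is $1$-Lipschitz, $\rho_R$ is a pseudometric. It is bounded by $2R$ and identifies all bars of persistence at most $R$ with the diagonal. Let $E_R$ be the optimal transport cost for $\rho_R^p$. Then $E_R$ is convex and $E_R^{1/p}$ satisfies the triangle inequality.

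The next lemma lets us use a different estimator at each scale.

**Lemma 10.** *For finite diagrams, $\mathrm{OT}_p^p(\alpha,\alpha')\le2\cdot4^p\sum_{R\in2^{\mathbb Z}}E_R(\alpha,\alpha')$.*

**Bias.** Tile $Q$ by boxes of dyadic side $w$, and let $W$ be the union of their boundaries. Adding these walls makes the diagram local at a small price.

**Lemma 11.** *For finite $Y\subseteq Q$,*
$$D[Y\cup W]=\sum_{\text{boxes }U}D[(Y\cap U)\cup\partial U].$$
*For compact $A\subseteq Q$ and $R\le w$,*
$$E_R(D[A],D[A\cup W])\lesssim R^{p-m}(R/w)^{1/4}.$$

**Variance.** Small boxes are affordable, and their estimation errors are independent. Put $\kappa=(\log n)^{1/b}$, $\gamma=0.905$ and $\eta=0.001$.

**Lemma 12.** *Write $R=K\varepsilon$. The diagram $D[S_n]$ of the sample satisfies*
$$\mathbb E\,E_R(D[S_n],D[\mathcal X])\lesssim\varepsilon^{p-m}\kappa^{p-\eta}K^{\eta-m}.\tag{2}$$
*There is a constant $K_0$ such that, for $K_0\le K\le\kappa^{1/\gamma}$, some estimator $\widehat D_R$ satisfies*
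$$\mathbb E\,E_R(\widehat D_R,D[\mathcal X])\lesssim\varepsilon^{p-m}\big(K^{\gamma p-m+\eta}+K^{p-m-(2\gamma-1)/4}+n^{-c}\big).\tag{3}$$

**Convergence Rate.** We fit a single diagram to the estimates at all scales.

**Theorem 13.** *Let $b\ge m$. In every degree and for every $p>m$, there is $c>0$ with $\mathcal R_n\lesssim n^{-\theta}(\log n)^{-c}$. If $p\le m+1/5$, then $\mathcal R_n\asymp(n\log n)^{-\theta}$.*

## 4 Interpreting the Rates

**The Number of Subsamples.** By Proposition 3, no choice of $B$ takes the worst-case error of the average below order $n^{-\theta}$. In the settings of Theorems 9 and 13, an estimator using one subsample does better. Any rule using all $B$ subsamples is subject to Theorem 4 with $nB$ in place of $n$.

**The Wasserstein Index.** Two obstructions compete. At scale $(n\log n)^{-1/b}$, a constant fraction of the features can be hidden by uneven sampling weights. At the larger scale $n^{-1/b}$, features can be hidden by making each depend on $\log n$ separate places, which leaves room for $\log n$ times fewer of them. The second obstruction dominates when $\theta>1$. For $b\le m$, this transition is at $p=2b$.

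For example, take $b=2$ and $m=3$, the parameters of the torus experiment of Cao and Monod. The degree-zero minimax risk is $(n\log n)^{-1/2}$ at $p=3$. At $p=8$ it is $n^{-3}/\log n$, up to $\log\log n$ factors.

## 5 Discussion

In degree zero, and in all degrees when $b\ge m$, the exponent $\theta$ cannot be improved, while a power of $\log n$ can always be gained.

We have not determined that power in positive degrees for $p>m+1/5$, or in degree zero when $m\le2$ and $\theta>1$. Our upper bounds in positive degrees do not cover $b<m$, and we have not treated VR diagrams in positive degrees. The estimators establish statistical limits, and we make no claim that they are practical.

# Supplementary Materials

## A Technical Proofs for Stability

**Proof of Lemma 1.** Let $1/\delta\in\mathbb N$, and let $I$ be the piecewise linear interpolant of $s^2$ on $\delta\mathbb Z$. Put
$$F(x)=\mathrm{dist}_A(x)^2+\sum_{l=1}^m\big(I(x_l)-x_l^2\big).$$
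Then $|F-\mathrm{dist}_A^2|\le m\delta^2/4$. The function $\mathrm{dist}_A(x)^2-|x|^2$ is an infimum of affine functions, so $F$ is concave on every cell of the cubical grid.

The set $\{F\le u\}$ deformation retracts onto the union of the cells it contains. To see this, treat the other cells in order of decreasing dimension. Each has a relative interior point $o$ with $F(o)>u$. Push its points in $\{F\le u\}$ radially away from $o$ to the boundary of the cell. Concavity keeps them in $\{F\le u\}$.

Thus $D[F]$ comes from a cellular filtration and has $O(\delta^{-m})$ bars. By (S1), only $O(\delta^{-m})$ bars of $D[A]$ have $t^2-s^2>m\delta^2/2$. Since $t^2-s^2\ge t(t-s)$, the lemma follows by taking $\delta\asymp\sqrt y$. For $y\ge m$ there are no bars to count. ∎

For a $1$-Lipschitz function $f$, let $f_\delta$ be its linear interpolant on the Freudenthal triangulation of mesh $\delta$. Then $\|f-f_\delta\|_\infty\le\sqrt m\,\delta$. The diagram $D[f_\delta]$ is that of the cellular filtration giving each simplex its largest vertex value.

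**Proof of Lemma 2.** Let $f=\mathrm{dist}_A$, and match $D[f]$ with $D[f_\delta]$ by (S1). The $O(\delta^{-m})$ pairs involving a bar of $D[f_\delta]$ cost $O(\delta^{p'})$ each. The remaining bars of $D[f]$ have persistence $O(\delta)$. Summing Lemma 1 over dyadic scales shows that they cost $O(\delta^{p'-m})$ in total. Do the same for $A'$, and compare the two interpolants by (S2). ∎

**Proof of Proposition 3, upper bounds.** If $x$ is a nearest point of $\mathcal X$ to $y$, then
$$0\le\mathrm{dist}_{S_n}(y)-\mathrm{dist}_{\mathcal X}(y)\le\mathrm{dist}_{S_n}(x).$$
Also $\mathbb P(\mathrm{dist}_{S_n}(x)>s)\le e^{-cns^b}$. Lemma 2 with $\delta\asymp n^{-1/b}$ gives
$$\mathbb E\,\mathrm{OT}_{p'}^{p'}(D[S_n],D[\mathcal X])\lesssim n^{-(p'-m)/b}\qquad(p'>m).\tag{4}$$
By convexity, the loss of $\bar D$ is at most the average loss of the $B$ diagrams. By minimality and the triangle inequality, the loss of a Fréchet mean is at most $2^p$ times that average. ∎

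## B Technical Proofs for the Lower Bounds

### B.1 A Common Construction

**Cubical sets.** Let $\mathcal K$ be a finite union of closed faces of the unit lattice, with reduced $i$th Betti number $\beta(\mathcal K)$. For $t<1/2$, the inclusion of $\mathcal K$ in its $t$-offset is a homotopy equivalence. Indeed, consider the map of $\mathbb R$ that collapses each interval $[k-t,k+t]$ to the integer $k$ and is linear in between. Apply its straight-line homotopy from the identity in each coordinate. This preserves both sets and ends by mapping the offset into $\mathcal K$.

Let $\mathcal X=\delta\big(\mathcal K\cap(100m)^{-1}\mathbb Z^m\big)$, and consider the regions
$$\Gamma=\{s\le0.01\delta,\ t\ge0.49\delta\},\qquad\Gamma^+=\{s\le0.2\delta,\ t\ge0.3\delta\}.$$
By (S1), each contains exactly $\beta(\mathcal K)$ bars of $D[\mathcal X]$. Moving mass from $\Gamma$ out of $\Gamma^+$ takes distance at least $0.19\delta$. Hence every persistence measure $\alpha$ satisfies
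$$\mathrm{OT}_p^p(\alpha,D[\mathcal X])\ge(0.19\delta)^p\big(\beta(\mathcal K)-\alpha(\Gamma^+)\big).\tag{5}$$

**Measures.** A *gadget* is a cubical set fitting in a box of size $CL\times C\times\dots\times C$, where $L=O(\log n)$. Let $N=\lfloor\delta^{-d/m}\rfloor$. Inside $[0,N]^m$, place $M\asymp\delta^{-d}/L$ gadgets and an $O(1)$-dense set of *background* lattice points, all at mutual distance at least $1$. Their union is $\mathcal K$.

Define a measure $\nu$ on $\mathcal X$ as follows. The background points share mass $1$ equally. Each gadget has a weight $\Lambda\ge1$, and each of its points has mass $\Lambda\delta^b$. We also allow $\Lambda=0$, in which case the gadget is deleted. If the weights have bounded means, then the total mass satisfies $1\le|\nu|\le C$ with probability at least $0.95$.

Every atom has mass $\gtrsim\delta^b$. For $C\delta\le r\le\sqrt m\,\delta N$, every ball of radius $r$ centered in $\mathcal X$ has background mass $\gtrsim(r/\delta)^m\delta^d\gtrsim r^b$. Therefore $\mu=\nu/|\nu|$ is $(a',b)$-standard for a constant $a'>0$ whenever $|\nu|\le C$. Shrinking the construction by a constant factor gives the prescribed $a$ and changes losses by a constant factor. We suppress this rescaling.

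**Reduction to testing.** Suppose two priors on $\nu$, with weights of bounded mean, have the following properties.

1. The resulting mixtures of Poisson processes of intensity $2n\nu$ have total variation distance $o(1)$.
2. With probability $1-o(1)$, their values of $\beta(\mathcal K)$ lie on opposite sides of a fixed interval of length $cM$.

Then $\mathcal R_n\gtrsim M\delta^p$. Indeed, the Poisson process supplies $n$ i.i.d. points from $\mu$ with probability $1-o(1)$. By (5), the typical diagrams under the two priors are at $\mathrm{OT}_p$ distance $\gtrsim M^{1/p}\delta$. By Markov's inequality, an estimator with risk $o(M\delta^p)$ would give a test whose two error probabilities sum to at most $0.1+o(1)$. This contradicts property 1.

### B.2 Proof of Theorem 4

**First bound.** Take $L=1$, and let each gadget be the boundary of a unit $(i+1)$-cube. Each gadget that is present adds $1$ to $\beta(\mathcal K)$, or $2$ if $i=0$.

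Let $k=\lceil3\log n\rceil$ and $S=\{0,1,4,\dots,k^2\}\cup\{2,3\}$. For $s\in S$, put $v_s=\prod_{s'\in S\setminus\{s\}}(s-s')^{-1}$. By Lagrange interpolation, $\sum_sv_ss^r=0$ for $0\le r\le k$. Moreover, for $1\le j\le k$,
$$\Big|\frac{v_{j^2}}{v_0}\Big|=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\cdot\frac{6}{|(j^2-2)(j^2-3)|}\lesssim j^{-4}.$$
For $s=2,3$, we have $|v_s/v_0|\le3\prod_{j=1}^k|1-s/j^2|^{-1}\lesssim1$. Hence $\sum_s(1+s)|v_s|\lesssim|v_0|$.

Normalize the positive and negative parts of $v$ to probability laws. These laws have bounded means and the same first $k$ moments. One gives mass at least $c$ to $0$, and the other gives it none. Draw the gadget weights independently from one law or the other. Property 2 follows from Chebyshev's inequality.

The number of observations on a gadget is Poisson with mean $\lambda\Lambda$, where $\lambda$ is a fixed multiple of $n\delta^b$. Given that number, their positions are uniform. Choose $\delta\asymp\varepsilon$ so that $\lambda=1/(4ek)$. Expanding the Poisson probabilities in powers of $\lambda\Lambda$ bounds the total variation distance for one gadget by
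$$\sum_{r>k}\frac{(2\lambda k^2)^r}{r!}\le\sum_{r>k}\Big(\frac{k}{2r}\Big)^r\le2^{-k}.$$
Since $M\lesssim n\log n$, property 1 holds. Thus $\mathcal R_n\gtrsim\varepsilon^{p-d}$.

**Second bound.** Let $m\ge3$ and $L=\lceil3\log n\rceil$. Draw a closed braid with two strands in the lattice $\mathbb Z^3$, passing through $L$ well-separated blocks of bounded size. According to one bit per block, the strands either run parallel or exchange places, one passing over the other. The result is two closed curves if the bits have even sum, and one otherwise.

Scale by $4$, and replace each curve by the boundary of its sup-norm $1$-neighborhood, which is a torus. The Betti numbers in degrees $0,1,2$ now all detect the parity.

If $i\ge3$, apply $i-2$ times the operation
$$A\mapsto(A\times[0,1])\cup(U\times\{0,1\}),$$
where $U$ is a lattice box containing $A$ for all values of the bits. Up to homotopy this is suspension. We obtain a gadget in $\mathbb R^m$ whose $i$th Betti number detects the parity. Each bit affects $O(1)$ points of $\mathcal X$, and distinct bits affect disjoint sets.

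Set all weights to $1$ and $\delta^b=c/n$. Under one prior, each gadget independently receives a uniform even bit string. Under the other, it receives a uniform odd one. Property 2 is immediate.

Let $P_l^0,P_l^1$ be the laws of the Poisson process on the points affected by bit $l$. For small $c$, their total variation distance is at most $1/2$. Apart from a common independent factor, the even and odd mixtures differ by
$$2^{1-L}\bigotimes_{l=1}^L(P_l^0-P_l^1).$$
Their total variation distance is therefore at most $2^{-L}$, and property 1 follows. Thus $\mathcal R_n\gtrsim\delta^{p-d}/L\asymp n^{-\theta}/\log n$. ∎

### B.3 Proof of Proposition 3, Lower Bound

Use the first gadgets, with all weights equal to $1$ and $\delta^b=c/n$. Let $\beta_*$ be the reduced $i$th Betti number of the background. Then $\beta(\mathcal K)\ge\beta_*+M$.

Bars in $\Gamma^+$ are alive at radius $\delta/4$. At this radius the offsets of distinct gadgets and background points are disjoint. Hence $D[S_n](\Gamma^+)$ is at most $\beta_*$ plus a constant times the number of gadgets hit. Each gadget is hit with probability $O(c)$. For small $c$, we get $\mathbb E\bar D(\Gamma^+)\le\beta_*+M/2$ for every $B$. Now apply (5). ∎

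## C Technical Proofs for Virtual Samples

**Proof of Lemma 5.** Define the Fejér polynomial $F$ by
$$F(\cos2v)=\frac{\sin^2(Tv)}{T^2\sin^2v}.$$
It is a convex combination of Chebyshev polynomials of degree below $T$. So $F(1)=1$, and the absolute values of its coefficients sum to at most $3^T$.

We use the identity $T^2/\sin^2(Tv)=\sum_{k=0}^{T-1}\sin^{-2}(v+k\pi/T)$. For some $k\ne0$, the point $v+k\pi/T$ is within $\pi/T$ of $\pi\mathbb Z$. Keeping this term and the term $k=0$ gives
$$0\le F(x)\le\big(1+T^2(1-x)/(2\pi^2)\big)^{-1}\qquad(0\le x\le1).$$

Put $\varphi(\lambda)=(x^TF(x))^q$, where $x=e^{-y/(2T)}$ and $y=\lambda/q$. If $y\le T$, then $1-x\ge y/(4T)$. If $y>T$, then $x^T=e^{-y/2}\le(1+Ty/8)^{-1}$. In both cases $\varphi(\lambda)\le(1+cTy)^{-q}$.

Finally, write $(x^TF(x))^q=\sum_{k<2Tq}a_kx^k$ and set
$$h(N)=\sum_ka_k\Big(1-\frac{k}{2Tq}\Big)^N.$$
Then $h(0)=1$ and $|h|\le3^{Tq}$. The Poisson generating function gives $\mathbb E\,h(\mathrm{Poisson}(\lambda))=\varphi(\lambda)$. ∎

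**Proof of Lemma 6.** Let $N_\sigma$ be the number of observations in a cube $\sigma$. Define a signed measure $\omega_\sigma$ on the possible contents of $\sigma$. It gives weight $h(N_\sigma)$ to "empty" and weight $1-h(N_\sigma)$ to a uniformly chosen observation in $\sigma$. The second weight vanishes when $N_\sigma=0$.

These measures are independent. Each has total mass $1$ and variation norm at most $e^{CTq}$, and its expectation is the law of $Y\cap\sigma$. Hence
$$\widehat G=\int G\;d\bigotimes_\sigma\omega_\sigma$$
is unbiased. Integrate in the order of the queries. Along each branch, a queried cube contributes at most its variation norm, and an unqueried cube integrates to $1$. This gives the bound and the dependence statement. ∎

## D Technical Proofs for Degree Zero

### D.1 Bias Estimation

**Proof of Lemma 7.** For each $k\ge0$, fix a set $\mathcal N_k$ with one point of $\mathcal X$ in each level-$k$ cube meeting $\mathcal X$. We use $|\mathcal N_k|\lesssim\delta_k^{-d}$, $\delta_J\asymp\varepsilon$ and $\delta_k^{p-d}=\varepsilon^{p-d}V_k^\theta$ throughout.

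*Step 1: coverage.* Fix $x\in\mathcal X$. At level $k$, the ball $\mathcal B(x,\delta_k)$ has Poisson intensity $\gtrsim V_k/(L_k^2\log n)$. The probability that all cubes meeting it are empty in $Y_k^*$ is at most $e^{-cL_k^2}$ at a real level. By (1), it is at most $(1+cL_k)^{-L_k}$ at a virtual level.

If this happens at no level $1\le l\le k$, induction gives $\mathrm{dist}(x,Y_l)\le r_l$ for all $l\le k$. Hence, for every fixed $A>0$,
$$\mathbb P(\mathrm{dist}(x,Y_k)>r_k)\lesssim V_k^{-A}.\tag{6}$$
The same argument applies after conditioning one cube of some $Y_j^*$ to hold a given point. We take $A$ as large as needed. For $\Delta=\mathrm{dist}(x,Y_0\cup\dots\cup Y_k)$, it follows that
$$\mathbb E[\Delta^p;\,\Delta>r_k]\lesssim\sum_{l=1}^kr_{l-1}^pV_l^{-A}\lesssim\delta_k^pV_k^{-A}.\tag{7}$$

*Step 2: indexing the true bars.* Let $u(x,y)$ be the infimum of those $t$ for which a chain in $\mathcal X$ with steps at most $t$ joins $x$ to $y$. It satisfies the ultrametric inequality.

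Append $\mathcal N_J,\mathcal N_{J+1},\dots$ to the list of terminals, giving a dense sequence in $\mathcal X$. For each term $z$ after the first, let $\tau(z)$ be the minimum of $u(z,z')$ over earlier terms $z'$. For $t>0$, every class of the relation $u\le t$ has a first term. So there are $1+\#\{z:\tau(z)>t\}$ classes, and the bars of $D[\mathcal X]$ are the pairs $(0,\tau(z)/2)$ with $\tau(z)>0$.

By (7), the appended points of $\mathcal N_J$ have $\mathbb E\tau^p\lesssim\delta_J^p$. Those of $\mathcal N_k$ with $k>J$ have $\tau\le r_{k-1}$. Together they contribute $O(\varepsilon^{p-d})$. It remains to bound $\mathbb E\sum_z|\tau(z)-\hat\tau(z)|^p$ over the terminals of level at least $1$.

*Step 3: overestimates.* Fix a terminal $z$ and a later level $k$. List $\mathcal N_k$ starting from the point in the cube of $z$, always adding a point nearest to those already listed. With a fixed rule for ties, this list depends only on that cube. Let $M'=\lceil CM_k\rceil$ with $C$ large.

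We claim that if the first $M'$ listed points (all of them, if there are fewer) are within $r_k$ of $Y_k$, then no pair $(k,t)$ with $t>\tau(z)+4r_k$ is certified.

The points of $\mathcal N_k$ reachable from the first by steps at most $t-2r_k$ form an initial segment of the list. Each later point of this segment is within $t-2r_k$ of a preceding one. Since $t-2r_k>\tau(z)+2r_k$, the segment contains a point in the same level-$k$ cube as an earlier terminal. By induction, each of the first $M'$ points of the segment is within $r_k$ of $\mathcal C$.

If (C2) holds, then $|\mathcal C|\le M_k+1$, so fewer than $M'$ points of $\mathcal N_k$ are within $r_k$ of $\mathcal C$. The whole segment is then within $r_k$ of $\mathcal C$, which violates (C1). This proves the claim.

An overestimate from level $k$ is at most $w_k$. There are $O(\delta_k^{-d})$ cubes of earlier levels meeting $\mathcal X$. Applying the conditional form of (6) to each gives
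$$\mathbb E\sum_z(\hat\tau(z)-\tau(z))_+^p\lesssim\sum_k\delta_k^{-d}w_k^pM_kV_k^{-A}\lesssim\varepsilon^{p-d}.$$

*Step 4: underestimates.* Call a terminal $z$ of level $j$ *ordinary* if $\tau(z)\le r_{j-1}$. Since $Y_j^*$ is independent of the earlier levels, (7) shows that the other terminals contribute $O(\varepsilon^{p-d})$.

Let $H_k$ be the number of ordinary terminals of level below $k$ with $\tau-\hat\tau>5r_k$. Assigning each terminal to the first such $k$, if any, gives
$$\sum_{z\text{ ordinary}}(\tau(z)-\hat\tau(z))_+^p\lesssim\delta_J^{p-d}+\sum_k\delta_k^pH_k.$$
Write $M=M_k$. It suffices to prove
$$\mathbb EH_k\lesssim\delta_k^{-d}M^{-1}\log^3M.\tag{8}$$

There are $O(w_k^{-d})=O(\delta_k^{-d}/M)$ terminals at levels $j$ with $r_{j-1}>w_k$. The expected number of terminals of level below $k$ with label below $1/M$ obeys the same bound. Discard both kinds. The remaining terminals occupy $O(\log M)$ levels.

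Call $z$ a *record* for $x\in\mathcal X$ if $u(x,z)<\tau(z)$. By the ultrametric inequality, a record precedes every other terminal $z'$ with $u(x,z')\le u(x,z)$. Condition on the sets $Y_j$, and sort one level by $u(x,\cdot)$, breaking ties independently of the labels. Its $s$th terminal is a record with label at least $1/M$ with probability at most
$$\int_{1/M}^1(1-v)^{s-1}\,dv.$$
These probabilities sum to at most $\log M$. So each fixed $x$ has $O(\log^2M)$ undiscarded records in expectation.

Now let $z$ be undiscarded and counted by $H_k$. Let $t$ be the largest multiple of $\delta_k$ strictly below $\tau(z)$. Then $\delta_k\le t\le w_k$. The pair $(k,t)$ is not certified, since otherwise $\hat\tau(z)\ge\tau(z)-5r_k$. Condition (C1) holds because $\mathcal C\subseteq\mathcal X$ and $t<\tau(z)$. Hence (C2) fails for some $l\le k$.

It follows that at least $cM$ level-$k$ cubes contain a point of $\mathcal X$ within $Ct$ of $\mathcal C$. If $\delta_l\le t$, use the offending points of $Y_l$, which lie in distinct cubes. If $\delta_l>t$, each point of $\mathcal C$ is within $t+3r_l$ of only $O(1)$ points of $Y_l$, so $|\mathcal C|\ge cM$ and we use $\mathcal C$ itself. Let $z$ *charge* these cubes.

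Fix a level-$k$ cube and one of the $O(\log M)$ dyadic ranges $t\in[s,2s)$. The part of $\mathcal X$ within $2Cs$ of this cube has a deterministic $s$-net of bounded size. If $z$ charges the cube, some net point $x$ is within $s$ of $\mathcal C$. Then $u(x,z)\le t<\tau(z)$, so $z$ is a record for $x$.

Each cube thus receives $O(\log^3M)$ charges in expectation. There are $O(\delta_k^{-d})$ cubes that can be charged, and each $z$ makes at least $cM$ charges. This proves (8). ∎

### D.2 Variance Estimation

**Proof of Lemma 8.** Condition on $\mathcal G$. For a cube $\sigma$ of level $j\ge1$ and $t>0$, let $G_{\sigma,t}$ indicate that $\sigma$ holds a level-$j$ terminal $z$ with $\hat\tau(z)=t$.

*Cost.* To find the certificates of $z$ at a virtual level $k$, try the thresholds $t'=\delta_k,2\delta_k,\dots$ up to $w_k$. Stop at the first failure, since all larger thresholds then fail too.

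Grow the cluster one point at a time. For its current part $\mathcal C'$, maintain the lists of points of $Y_l$ within $t'+3r_l$ of $\mathcal C'$. Update them in the order $l=0,\dots,k$, and stop as soon as one has more than $M_k$ points.

By the definition of $Y_l$, every point of list $l$ is within $3r_l$ of a point of $Y_{l-1}$. That point belongs to list $l-1$, because $6r_l=3r_{l-1}$. So list $l$ is found with $O(1)$ queries per point of list $l-1$. The lists determine the growth of the cluster and both conditions. Since they only grow, we make $O(M_k)$ queries at each virtual level $l\le k$, on every input. The cost is
$$\lesssim M_k\sum_{l\le k}\frac{L_l^5\log n}{V_l}\lesssim\frac{\log n}{L_k^2}.$$

One query to $\sigma$, followed by the same procedure with $t'=0$ through level $j$, decides whether $\sigma$ holds a terminal. If $j$ is real, this needs no queries. The total cost of $G_{\sigma,t}$ is therefore $O(\log n/\log V_*)$, with a constant independent of $V_*$. This is affordable when $V_*$ is large.

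*Error.* Let $\widehat D$ put mass $(\sum_\sigma\widehat G_{\sigma,t})_+$ at $(0,t/2)$. Let $w_*$ be the largest $w_k$ at a virtual level, so $w_*\le\varepsilon\,\mathrm{polylog}$. For $t>w_*$, the indicator $G_{\sigma,t}$ is determined by $\mathcal G$ and there is no error. Only $\mathrm{polylog}$ values $t\le w_*$ can occur, since all are multiples of $\delta_J$.

Only the $O(\varepsilon^{-d})$ cubes meeting $\mathcal X$ contribute. Each $\widehat G_{\sigma,t}$ uses virtual-level observations within distance $\varepsilon\,\mathrm{polylog}$ of a fixed anchor. The anchor is the terminal if $j$ is real, and the center of $\sigma$ otherwise. Each of the $O(\log n)$ levels has at most one anchor per cube of side $\delta_J$. So each term is independent of all but $\mathrm{polylog}$ others. By Lemma 6,
$$\mathrm{Var}\Big(\sum_\sigma\widehat G_{\sigma,t}\,\Big|\,\mathcal G\Big)\le\varepsilon^{-d}n^{d/(2b)}\,\mathrm{polylog}.$$
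Exchanging the discrepancies with the diagonal costs at most $\varepsilon^{p-d/2}n^{d/(4b)}\,\mathrm{polylog}=o(\varepsilon^{p-d})$ in expectation. ∎

**Proof of Theorem 9.** By convexity, the bound of Lemma 7 also holds for $\mathbb E[D^*\mid\mathcal G]$. By Lemma 8, it then holds for $\widehat D$.

In the sum, the real levels contribute $\sum_kL_k^3/V_k=O(1)$. The virtual levels contribute $O(\sum_kV_k^{\theta-1}L_k^{10})$, which is $O(1)$ if $\theta<1$. At virtual levels $V_k\lesssim\log n\,(\log\log n)^4$. So for $\theta\ge1$ their contribution is $O((\log n)^{\theta-1}(\log\log n)^{4\theta+7})$. ∎

## E Technical Proofs for All Degrees

**Proof of Lemma 10.** Linear programming duality gives functions $\phi,\psi$ on the two diagrams, extended by $0$ on the diagonal, such that
$$\phi(x)-\psi(y)\le\|x-y\|^p,\qquad\mathrm{OT}_p^p(\alpha,\alpha')=\alpha(\phi)-\alpha'(\psi).$$
In particular, $\phi\le\mathrm{pers}^p$ and $-\psi\le\mathrm{pers}^p$.

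For each interval $I=\pm[(2R)^p,(4R)^p]$ with $R\in2^{\mathbb Z}$, put $\chi_I(s)=\int_0^s\mathbf 1_I$. These functions sum to the identity. The difference $\chi_I(\phi(x))-\chi_I(\psi(y))$ is at most $\min\{\|x-y\|^p,(4R)^p\}$. It is positive only if $\phi(x)>(2R)^p$ or $\psi(y)<-(2R)^p$. In that case $x$ or $y$ has persistence above $2R$, so $\rho_R(x,y)\ge\min\{\|x-y\|,R\}$.

The difference is thus always at most $4^p\rho_R(x,y)^p$. Integrating against any plan gives
$$\alpha(\chi_I\circ\phi)-\alpha'(\chi_I\circ\psi)\le4^pE_R(\alpha,\alpha').$$
Sum over $I$. ∎

**Proof of Lemma 11.** On a box $U$, the distance to $Y\cup W$ equals the distance to $(Y\cap U)\cup\partial U$. Add the boxes in lexicographic order. Each box after the first meets its predecessors in a nonempty union of its lower facets. This union is contractible and lies in every sublevel set. The reduced Mayer–Vietoris sequence gives a direct sum of persistence modules, which proves the first claim.

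For the second claim, put $x=(R/w)^{1/4}$ and $r=R/x$. Choose a mesh $\delta\asymp Rx^{1/m}$ with $\sqrt m\,\delta<R/2$. Let
$$f=\min(\mathrm{dist}_A,r),\qquad f'=\min(\mathrm{dist}_{A\cup W},r).$$
We compare the diagrams in three steps.

1. Capping at $r$ affects only bars that die after $r$. By Lemma 1, its $E_R$ cost is $\lesssim R^p(rR)^{-m/2}=R^{p-m}x^{m/2}$.
2. Interpolating at mesh $\delta$ moves bars by $O(\delta)$, by (S1). Only bars of $f$ or $f'$ with persistence above $R/2$ contribute. The cost is $\lesssim\delta^pR^{-m}\asymp R^{p-m}x^{p/m}$.
3. The functions $f,f'$ differ by at most $r$, and only at the $O(\delta^{-m}r/w)$ vertices within $r$ of $W$. Use (S2) with exponent $1$ and the bound $\rho_R(y,y')^p\le(2R)^{p-1}\|y-y'\|$. The cost of comparing the interpolants is $\lesssim R^{p-1}r^2\delta^{-m}/w\asymp R^{p-m}x$.

Since $p>m\ge2$, each cost is $O(R^{p-m}x)$. ∎

**Proof of Lemma 12.** Let $p'=mp/\eta$. In a matching between diagrams of two compact subsets of $Q$, only $O(R^{-m})$ pairs have nonzero $\rho_R$ cost. Hölder's and Jensen's inequalities therefore give
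$$\mathbb E\,\mathrm{OT}_{p'}^{p'}\lesssim\delta^{p'-m}\quad\Longrightarrow\quad\mathbb E\,E_R\lesssim\delta^pR^{-m}(R/\delta)^\eta.\tag{9}$$
With (4) and $\delta=n^{-1/b}=\kappa\varepsilon$, this proves (2).

For (3), choose dyadic $\delta\asymp K^\gamma\varepsilon$ and $w\asymp c_0K^{2\gamma}\varepsilon$, where $c_0$ is a small constant. Let $Y$ be a virtual sample of mesh $\delta$ with
$$n'=n/2,\qquad T=\lceil2\log n/K^{\gamma b}\rceil,$$
and a fixed integer $q>p'/b$. Since $K^{\gamma b}\le\log n$, we have $T\ge2$ and $Tn\delta^b\asymp1$.

By (1), $\mathbb E\min(\mathrm{dist}_Y(x),\sqrt m)^{p'}\lesssim\delta^{p'}$ for every $x\in\mathcal X$. Apply Lemma 2 as in the proof of (4), and then (9). This gives
$$\mathbb E\,E_R(D[Y\cup W],D[\mathcal X\cup W])\lesssim\varepsilon^{p-m}K^{\gamma p-m+\eta}.\tag{10}$$

Querying a whole box costs $Tq(w/\delta)^m\lesssim c_0^m\log n$, because $b\ge m$. Fix $c_0$ so that this is affordable. Then fix $K_0$ so that $\delta\le R\le w$ for $K\ge K_0$.

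Form $D'$ from $D[Y\cup W]$ by keeping the bars with persistence above $R$ and rounding them to $\delta\mathbb Z^2$. This costs $O(\delta^pR^{-m})$. By convexity, (10) also holds with $\mathbb ED'$ in place of $D[Y\cup W]$.

By Lemma 11, $D'$ is supported on a fixed set of $O((w/\delta)^2)=\mathrm{polylog}$ grid points, and its mass at each is a sum over boxes. By Lemma 1 rescaled to a box, each summand is $O((w/R)^m)=\mathrm{polylog}$. Estimate the summands by Lemma 6, add them, and take positive parts. Call the result $\widehat D_R$.

The $w^{-m}$ boxes are independent, so
$$\mathbb E\,E_R(\widehat D_R,\mathbb ED')\le R^pw^{-m/2}n^{m/(4b)}\,\mathrm{polylog}\lesssim\varepsilon^{p-m}n^{-c}.$$
Finally, Lemma 11 bounds the cost of removing the walls from $\mathcal X\cup W$ by $O(\varepsilon^{p-m}K^{p-m-(2\gamma-1)/4})$. The triangle inequality gives (3). ∎

**Proof of Theorem 13.** The lower bound is Theorem 4, and the upper bounds for $m=1$ follow from Theorem 9. Let $m\ge2$.

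Suppose we have an estimate $\widehat D_R$ for each dyadic $R\in[K_0\varepsilon,\sqrt m]$. Choose a finite set $\widehat{\mathcal X}\subseteq Q$ of rational points that minimizes $\sum_RE_R(D[\widehat{\mathcal X}],\widehat D_R)$ to within $\varepsilon^{p-m}$. By (S1) and Lemma 1, this objective is continuous in the Hausdorff distance. Its infimum is thus at most its value at $\mathcal X$.

Delete the bars with persistence at most $K_0\varepsilon$ from $D[\widehat{\mathcal X}]$ and $D[\mathcal X]$. By Lemma 1 this costs $O(\varepsilon^{p-m})$, and it does not change $E_R$ for $R\ge K_0\varepsilon$. Each smaller $R$ now has $E_R\lesssim R^p\varepsilon^{-m}$. Lemma 10 and the triangle inequality give
$$\mathrm{OT}_p^p(D[\widehat{\mathcal X}],D[\mathcal X])\lesssim\varepsilon^{p-m}+\sum_RE_R(\widehat D_R,D[\mathcal X]).$$

Suppose first that $p\le m+1/5$. Use the estimator in (3) for $K\le\kappa^{1/\gamma}$, and $D[S_n]$ for larger $K$. In the latter range, (2) is at most $C\varepsilon^{p-m}K^{\gamma p-m+\eta}$. The exponents satisfy
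$$\gamma p-m+\eta\le-0.008,\qquad p-m-\frac{2\gamma-1}{4}\le-0.0025.$$
Summing over dyadic scales gives risk $O(\varepsilon^{p-m})=O((n\log n)^{-\theta})$.

For general $p>m$, both powers of $K$ in (3) are at most $K^{p-m-0.18}$. Choose $s>0$ with $(1+s)\gamma\le1$ and $(1+s)(p-m-0.18)<p-m$. Use (3) for $K\le\kappa^{1+s}$ and (2) for larger $K$. The first range contributes $O(\varepsilon^{p-m}\kappa^{p-m-c})$ for some $c>0$. The second contributes $O(\varepsilon^{p-m}\kappa^{p-m-s(m-\eta)})$. Since $(\varepsilon\kappa)^{p-m}=n^{-\theta}$ and $\kappa=(\log n)^{1/b}$, the risk is $O(n^{-\theta}(\log n)^{-c'})$ for some $c'>0$. ∎
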